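# Linear–Quadratic Mean Field Games under Higher-Order Erroneous Information: Limits of Finite-Dimensional Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear–quadratic mean field game of Jin, Ren, Yao and Zhang, erroneous information acts through finitely many error channels, and a two-component signal selects the revised feedback. These closures assume that an agent's hierarchy of estimates (of the mean field, of the average estimate, and so on) is constant from its first or second term. We allow arbitrary bounded hierarchies.

Suppose that the game has $n$ states, $n$ controls, generic coefficients, and a best-response operator of spectral radius less than one. Then no continuous finite-dimensional signal determines the feedback or the actual mean field. The least number of real components that gives accuracy $\varepsilon$ is
$$\Big(\frac n\kappa+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},$$
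where $\kappa=1$ if the mean control enters the dynamics and $\kappa=2$ otherwise. The lower bound covers nonlinear signals and already holds for Gaussian hierarchies with a common prior.

For scalar games we classify all cases of exact finite closure. For example, the game with drift $u+F\bar u$, $F\ne0$, and running cost $u^2+(x+Fz)^2$ closes if and only if $F$ is a positive odd integer $2k-1$, and it then needs exactly $k$ components. Finally, for deterministic dynamics we give conditions under which one private trajectory determines the entire average hierarchy, and an example in which recovery holds at every finite depth but fails at infinite depth.

## 1. Introduction

In a mean field game (MFG), each agent responds to a forecast of the population [2,3]. If the current mean field is not commonly known, this forecast depends on the agent's estimate of it, on its estimate of the other agents' estimates, and so on. A finite-dimensional description of behavior must summarize this whole sequence.

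Jin, Ren, Yao and Zhang [1] obtain such descriptions for linear–quadratic (LQ) games. When agents treat their own erroneous observations as correct, two $n$-dimensional channels carry all errors, and a Gramian decides whether a private trajectory reveals them. At a revision time, each agent holds one estimate of the mean field and one of the average estimate. Its calculation is closed by taking the second estimate to be shared by everyone. Dropping these closing assumptions leads to three questions. How many signal components does a given accuracy require? Which games still close exactly? Can the errors still be recovered?

Later work treats discrete observations [4], a major agent [5], and asynchronous replanning [6], in each case with finite-dimensional initial errors. Hierarchies of forecasts were studied by Townsend [7]. The expansion of actions in higher-order average expectations is familiar from Morris and Shin [8]. Under contraction conditions, truncating the hierarchy gives a geometrically small error [9,10], so $O(\log(1/\varepsilon))$ components suffice. In stationary economies, Huo and Takayama [11] obtain finite-state representations for exogenous ARMA signals and show that these can fail for endogenous signals. Babichenko [12] replaces hierarchies by beliefs about primitive shocks. These results do not give the optimal size of a summary that works across hierarchies.

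Our starting point is a change of variables. When the hierarchy is expressed through forecasts of the *terminal* mean field, the forward–backward response operator becomes a Volterra operator. The main results are the following.

- Under contraction and a nondegeneracy condition, the optimal number of components has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The leading constant is exact for generic games with as many controls as states. A corresponding result counts the bits of arbitrary, possibly discontinuous, signals (Theorem 3.3).
- We list all scalar games with an exact finite closure, without assuming genericity or contraction. Every positive integer occurs as a closure dimension (Theorem 4.2).
- For two classes of deterministic contractive games, we decide when a private trajectory identifies the whole average hierarchy (Proposition 5.1 and Theorem 5.2).

The use of the Borsuk–Ulam theorem against continuous signals follows DeVore, Howard and Micchelli [13]. The counting argument is modeled on the entropy estimates for entire functions in [14].

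Section 2 sets up the model. Sections 3, 4 and 5 address the three questions in turn, and Section 6 gives examples. The longer proofs are in the Supplementary Material.

## 2. Problem formulation and hierarchies of errors

### 2.1 Model and best response

We use the limiting model of [1] on $[t_0,T]$, where $0\le t_0<T$. Given the mean state $z$ and the mean control $\bar u$, an agent has state $x\in\mathbb R^n$, control $u\in\mathbb R^d$, dynamics
$$dx_t=(Ax_t+Bu_t+Cz_t+F\bar u_t)\,dt+D\,dW_t,$$
and cost
$$\frac12\mathbb E\Big[\int_{t_0}^T\big(\|x_t-s\|_{Q_I}^2+\|u_t\|_R^2+\|x_t-\Gamma z_t-\eta\|_Q^2\big)dt+\|x_T-\bar s\|^2_{\bar Q_I}+\|x_T-\bar\Gamma z_T-\bar\eta\|_{\bar Q}^2\Big].$$
The coefficients are constant, $Q_I,Q,\bar Q_I,\bar Q\succeq0$, and $R\succ0$. Put $K_B=R^{-1}B^\top$.

From now on, functions are written in the time to go $\tau=T-t\in[0,h]$, where $h=T-t_0$. A prime denotes $d/d\tau$, and $\|\cdot\|$ is the norm of $L^2(0,h)$. The individual Riccati matrix solves
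$$P'=PA+A^\top P+Q_I+Q-PBK_BP,\qquad P(0)=\bar Q_I+\bar Q.$$
As in [1], we assume that the mean-field Riccati equation has a solution $P^0$ on the whole interval. Fix a reference value $z^\star$ of the mean field at $t_0$. Let $\varphi^o$ be the feedback of the correct-information equilibrium started from $z^\star$.

At $t_0$, each agent selects a feedback $\varphi^o+a$ and keeps it. We call $a\in L^2(0,h;\mathbb R^d)$ its *offset*. The equilibrium, erroneous and revised feedbacks of [1] all have this form. Set
$$L=A+C-(B+F)K_BP,\qquad H=A-BK_BP,\qquad N=PC-Q\Gamma-PFK_BP.$$
Suppose that the mean field at $t_0$ is $z^\star+\theta$ and that the mean offset is $\bar a$. Subtract the reference equilibrium from the state and adjoint equations of [1, Section 2]. The deviations, denoted by $z$ and $g$, satisfy
$$z'=-Lz-(B+F)\bar a,\qquad g'=H^\top g+Nz+PF\bar a,\qquad g(0)=-\bar Q\bar\Gamma z(0),\tag{1}$$
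together with $z(h)=\theta$. The optimal offset is
$$a=-K_Bg=:\mathcal B\theta+\mathcal T\bar a .$$
By completion of squares, using $\tilde a$ instead raises the cost by exactly
$$\frac12\int_0^h\|\tilde a-a\|_R^2\,d\tau.\tag{2}$$
The operator $\mathcal T$ maps $L^2$ boundedly into $W^{1,2}$, so it is compact on $L^2$. Let $\rho$ be its spectral radius.

**Assumption 2.1.** $\rho<1$.

This holds on short horizons, since $\|\mathcal T\|=O(h)$.

### 2.2 Hierarchies

Let $\zeta_0$ be an agent's estimate of the mean field at $t_0$. Let $\zeta_{k+1}$ be its estimate of the population average of $\zeta_k$. Its *hierarchy* is $e=(e_k)_{k\ge0}$, where $e_k=\zeta_k-z^\star$.

Every sequence is a coherent hierarchy: the agent may be certain that the mean field is $z^\star+e_0$ and that all others hold $(e_1,e_2,\dots)$. For an uncertain agent, estimates are conditional means, and by (2) its best offset is the conditional mean of the optimal one.

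Let $a_0$ be the agent's offset and $a_{k+1}$ its estimate of the population average of $a_k$. Then
$$a_k=\mathcal Be_k+\mathcal Ta_{k+1},\qquad k\ge0.\tag{3}$$
Under Assumption 2.1, this system has a unique bounded solution for each $e\in\ell^\infty$, and
$$a_0=\mathcal Re:=\sum_{k\ge0}\mathcal T^k\mathcal Be_k .$$
For finitely supported $e$, we use the same formula without Assumption 2.1.

Section 3 of [1] is the case $e=(E_i,E_i,\dots)$. The two-layer closure in Section 5 of [1] is the case $e_1=e_2=\cdots$.

A population with uniformly bounded hierarchies and average hierarchy $\bar e$ has mean offset $\mathcal R\bar e$. If $z^\star$ is the true mean field at $t_0$, the actual mean-field deviation is the solution $z$ of (1) with $z(h)=0$ and $\bar a=\mathcal R\bar e$. We denote it by $\mathcal Z\bar e$.

Let $\mathcal E_\infty=\{e:\sup_k|e_k|\le1\}$. Let $\mathcal E_G\subset\mathcal E_\infty$ consist of the finite sums
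$$e_k=\sum_j\lambda_j^kw_j,\qquad 0<\lambda_j<1,\quad \sum_j|w_j|\le1 .$$

**Remark 2.2.** The hierarchies in $\mathcal E_G$ arise from a common prior. Let the mean field be $z^\star+\sum_j\xi_j$, with independent centered isotropic Gaussian vectors $\xi_j$. Let each agent observe every $\xi_j$ in independent isotropic Gaussian noise, and let its own state be $z^\star$ plus the sum of these observations. Its posterior mean $w_j$ of $\xi_j$ is $\lambda_j$ times the observation, where the noise variance can be chosen to give any $\lambda_j\in(0,1)$. The population average of $w_j$ is $\lambda_j\xi_j$, which the agent estimates by $\lambda_jw_j$. Iterating gives the displayed form.

## 3. The number of signal components

This section determines how large a signal must be to reproduce the feedback or the actual mean field. Put $\kappa=1$ if $F\neq0$ and $\kappa=2$ if $F=0$. The letter $c$ denotes positive constants independent of $k$, $K$, $\varepsilon$ and the hierarchy.

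### 3.1 Terminal forecasts

Solve (1) with $z(0)=v$ in place of $z(h)=\theta$, and write
$$-K_Bg=Gv+\mathcal V\bar a .$$
Here $G$ is an analytic $d\times n$ matrix function and $\mathcal V$ is a Volterra operator. Let $\Psi'=-L\Psi$, $\Psi(0)=I$, and $\phi\bar a=\int_0^h\Psi^{-1}(B+F)\bar a\,d\tau$. Variation of constants gives $z(0)=\Psi(h)^{-1}z(h)+\phi\bar a$. Hence
$$\mathcal B=G\Psi(h)^{-1},\qquad \mathcal T=\mathcal V+G\phi.\tag{4}$$
The forecast of the terminal mean-field deviation in layer $k$ of (3) is
$$v_k=\Psi(h)^{-1}e_k+\phi a_{k+1}.\tag{5}$$

**Lemma 3.1.** *We have $\|\mathcal V^k\|\le c^k/(k!)^\kappa$. The map $e\mapsto v$ is a linear bijection of the finitely supported sequences. Under Assumption 2.1 it is also an isomorphism of $\ell^\infty$ that commutes with the shift. In both cases,*
$$a_k=Gv_k+\mathcal Va_{k+1}=\sum_{j\ge0}\mathcal V^jGv_{k+j}.\tag{6}$$
*If $P$ extends holomorphically to a simply connected domain containing $0$, so does each $a_k$, and $|a_k|\le c\|v\|_\infty$ on each compact subset.*

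**Proof.** The kernel $V(\tau,\sigma)$ of $\mathcal V$ is analytic and satisfies $V(\tau,\tau)=-K_BP(\tau)F$. Thus $|V(\tau,\sigma)|\le c(\tau-\sigma)^{\kappa-1}$, and iteration gives $\|\mathcal V^k\|\le(ch^\kappa)^k/(\kappa k)!$.

Equations (3)–(5) give the first equality in (6), and iterating it gives the second. Conversely, for bounded $v$ the series in (6) is the unique bounded solution of that recursion. Setting $e_k=\Psi(h)(v_k-\phi a_{k+1})$ then recovers (3). Both maps preserve finite support and commute with the shift, and under Assumption 2.1 both are bounded.

Along complex paths, the same iteration bounds $\mathcal V^jG$ locally uniformly by $c^{j+1}/j!$. This proves the last assertion. $\square$

### 3.2 Matching bounds

**Assumption 3.2.** $G\not\equiv0$. If $F\ne0$, the matrix $B^\top P(0)F$ is invertible. If $F=0$, the matrix $B^\top(P(0)C-Q\Gamma)B$ is invertible.

Write $G(\tau)=\tau^\ell(G_\ell+O(\tau))$ with $G_\ell\neq0$, and let $r=\operatorname{rank}G_\ell$. Note that $G(0)=K_B\bar Q\bar\Gamma$. Therefore, for $d\le n$, Assumption 3.2 holds with $r=d=\operatorname{rank}(B+F)$ outside a proper algebraic set of coefficients. The same is true within the class $F=0$. This is what we mean by *generic*.

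Let $\mathcal Y$ be $\mathcal R$ or $\mathcal Z$, and let $\mathcal E_G\subseteq\mathcal E\subseteq\mathcal E_\infty$. A map $S$ on $\mathcal E$ is a *signal of accuracy $\varepsilon$* if there is a decoder $\mathcal D$ with
$$\sup_{e\in\mathcal E}\|\mathcal Ye-\mathcal D(S(e))\|\le\varepsilon .$$
The decoder is an arbitrary map. For $\mathcal Y=\mathcal R$, accuracy $\varepsilon$ corresponds by (2) to an excess cost of order $\varepsilon^2$.

Let $m(\varepsilon)$ be the least $m$ for which there is a continuous signal $S:\mathcal E\to\mathbb R^m$ of accuracy $\varepsilon$. Let $\nu(\varepsilon)$ be the least number of values taken by any signal of accuracy $\varepsilon$ on $\mathcal E_\infty$. Put
$$\Lambda=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

**Theorem 3.3.** *Let Assumptions 2.1 and 3.2 hold. If $\mathcal Y=\mathcal Z$, assume also that $\operatorname{rank}(B+F)=d$. As $\varepsilon\to0$,*
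$$\frac r\kappa-o(1)\le\frac{m(\varepsilon)}{\Lambda}\le\frac n\kappa+o(1),\qquad\quad \frac r{2\kappa}-o(1)\le\frac{\log\nu(\varepsilon)}{\Lambda\log(1/\varepsilon)}\le\frac n{2\kappa}+o(1).$$
*In particular, the constants are exact when $r=n$. The upper bounds need only Assumption 2.1.*

The lower bounds rest on the following estimate, proved in Section S1. Let $U=(\ker G_\ell)^\perp\subseteq\mathbb R^n$, a space of dimension $r$.

**Lemma 3.4.** *Under the hypotheses of Theorem 3.3, for each $\vartheta\in(0,1)$ there is a constant $c$ with the following property. If $e\in\ell^\infty$ and all its terminal forecasts lie in $U$, then*
$$|v_k|\le c^{k+1}(k!)^\kappa\,\|\mathcal Ye\|^\vartheta\,\|v\|_\infty^{1-\vartheta},\qquad k\ge0 .$$

**Proof of Theorem 3.3.** *Upper bound on $m$.* Use the linear signal $(v_0,\dots,v_{K-1})$, which has $nK$ components. Truncating (6) approximates $\mathcal Re$ within $c^K/(K!)^\kappa$. The same holds for $\mathcal Ze$, which is a bounded linear function of $\mathcal Re$. The error is at most $\varepsilon/2$ for some $K\sim\Lambda/\kappa$.

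*Lower bound on $m$.* Let $S:\mathcal E\to\mathbb R^m$ be continuous with accuracy $\varepsilon$. Set $K=\lfloor m/r\rfloor+1$ and $\lambda_j=j/(K+1)$ for $1\le j\le K$. The Lagrange polynomials $\sum_{k<K}l_{jk}x^k$ of these nodes satisfy
$$\sum_{j,k}|l_{jk}|\le\sum_{j=1}^K\frac{2^{K-1}(K+1)^{K-1}}{(j-1)!\,(K-j)!}=\frac{(4(K+1))^{K-1}}{(K-1)!}\le c^K .$$
Given $(v_0,\dots,v_{K-1})\in U^K$, put $\tilde w_j=\sum_kl_{jk}v_k\in U$. Then $v_k=\sum_j\lambda_j^k\tilde w_j$ for $k<K$. Use this formula to define $v_k$ for all $k$.

The isomorphism of Lemma 3.1 commutes with the shift, so it preserves geometric sequences and their ratios. The corresponding hierarchy is therefore $e_k=\sum_j\lambda_j^kw_j$, with $|w_j|\le c|\tilde w_j|$. It depends linearly on $(v_0,\dots,v_{K-1})$. For a sufficiently large constant $c_1$, each point of the sphere $\max_{k<K}|v_k|=c_1^{-K}$ gives $e\in\mathcal E_G$ and $\|v\|_\infty\le1$.

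This sphere has dimension $rK-1\ge m$. By the Borsuk–Ulam theorem, $S(e)=S(-e)$ at one of its points. The decoder returns the same function for $e$ and $-e$, so $\|\mathcal Ye\|\le\varepsilon$. Lemma 3.4 gives
$$c_1^{-K}\le c^K(K!)^\kappa\varepsilon^\vartheta .$$
Hence $K\ge(\vartheta/\kappa-o(1))\Lambda$. Since $m\ge r(K-1)$, letting $\vartheta\uparrow1$ proves the bound.

*Upper bound on $\nu$.* Take $K\sim\Lambda/\kappa$ as in the first step. Round $v_k$ to a grid of mesh $\varepsilon(k!)^\kappa/(c^{k+1}K)$. For large $c$, this adds an error of at most $\varepsilon/2$. Therefore
$$\log\nu\le n\sum_{k<K}\big(\log(1/\varepsilon)-\kappa\log k!\big)_++O(K^2)\sim\frac n{2\kappa}\Lambda\log(1/\varepsilon).$$

*Lower bound on $\nu$.* Choose $c_0\le1/2$ so that $\|v\|_\infty\le c_0$ implies $e\in\mathcal E_\infty$. With $c$ from Lemma 3.4, put $\delta_k=2c^{k+1}(k!)^\kappa(2\varepsilon)^\vartheta$ and $K=\lfloor\vartheta\Lambda/\kappa\rfloor$.

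For $k<K$, let $v_k$ range over a maximal $\delta_k$-separated subset of the ball of radius $c_0$ in $U$. This set has at least $(c_0/\delta_k)^r$ points. Set $v_k=0$ for $k\ge K$. By Lemma 3.4, different choices give values of $\mathcal Ye$ more than $2\varepsilon$ apart, so they need different signal values. Thus
$$\log\nu\ge r\sum_{k<K}\log(c_0/\delta_k)\sim\frac{r\vartheta^2}{2\kappa}\Lambda\log(1/\varepsilon).$$
Let $\vartheta\uparrow1$. $\square$

### 3.3 Adding layers to the two-layer closure

The direct extension of [1] would use the signal $(e_0,\dots,e_{K-1})$. It falls short of the optimal rate whenever $\rho>0$.

**Proposition 3.5.** *If $0<\rho<1$, every rule based on $(e_0,\dots,e_{K-1})$ approximates $\mathcal R$ on $\mathcal E_\infty$ with worst-case error at least $c\rho^K$.*

**Proof.** By compactness, there is a nonzero complex functional $\psi$ with $\psi\mathcal T=\lambda\psi$ and $|\lambda|=\rho$. If $\psi G=0$, then (4) gives $\psi\mathcal V=\lambda\psi$, contrary to Lemma 3.1. So $\psi\mathcal Bw\ne0$ for some unit vector $w$.

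The rule cannot distinguish the two hierarchies whose only nonzero term is $e_K=\pm w$. Its error is therefore at least $\|\mathcal T^K\mathcal Bw\|\ge\rho^K|\psi\mathcal Bw|/\|\psi\|$. $\square$

Such a rule needs order $\log(1/\varepsilon)$ components. Terminal forecasts save a factor $\log\log(1/\varepsilon)$, and under Assumption 3.2 no continuous signal improves on that order.

## 4. Games with an exact finite closure

We now ask which degenerate games escape the lower bound. Assumptions 2.1 and 3.2 are not imposed in this section.

### 4.1 A general criterion

Define the *closure dimension* $m_*$ as the least number of real components of a signal that determines $\mathcal Re$ exactly for all finitely supported $e$. The signal is required to be continuous on finite-dimensional subspaces.

**Proposition 4.1.** *Let $\mathcal K=\operatorname{span}\{\mathcal V^kGw:k\ge0,\ w\in\mathbb R^n\}$. Then $m_*=\dim\mathcal K$. This number is finite if and only if $\mathcal V^kG=0$ for some $k$. If $n=1$, it equals the least such $k$.*

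**Proof.** By Lemma 3.1, $\mathcal K$ is the range of $\mathcal R$ on finitely supported sequences, so coordinates in $\mathcal K$ form an exact signal. If $m<\dim\mathcal K$, apply the Borsuk–Ulam theorem on an $(m+1)$-dimensional subspace on which $\mathcal R$ is injective. This shows that $m$ components do not suffice.

The space $\mathcal K$ is invariant under $\mathcal V$, which has no nonzero eigenvalue. Hence $\mathcal K$ is finite-dimensional exactly when $\mathcal V$ is nilpotent on it. The nonzero iterates of one vector under a nilpotent map are linearly independent, which gives the last claim. $\square$

If $m_*<\infty$ and Assumption 2.1 holds, then $\mathcal R(\ell^\infty)=\mathcal K$. The same number of components then serves for all bounded hierarchies.

### 4.2 Classification of scalar games

If $G\equiv0$, errors never affect the feedback. We exclude this case.

**Theorem 4.2.** *Let $n=d=1$ and $G\not\equiv0$. Then $m_*<\infty$ if and only if one of the following holds.*

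1. *$F=0$ and $CP(\tau)\equiv Q\Gamma$. In this case $m_*=1$.*
2. *$\bar Q_I=\bar Q=0$ and, for some integer $k\ge1$,*
$$F=(2k-1)B,\qquad C=2(2k-1)A,\qquad Q\Gamma=-(2k-1)(Q_I+Q),\qquad (k-1)A=0 .$$
*In this case $m_*=k$.*

The proof is in Section S2. It turns finite closure into the existence of a rational solution of a Fuchsian equation and then compares local exponents.

In case 2 one has $P^0(\tau)=P(2k\tau)$, so these games satisfy the standing conditions of [1] on every horizon. Consequently, even a finite closure dimension admits no bound in terms of the state dimension.

For scalar games, rescaling the control and the cost gives $B=R=1$ and preserves the conditions above. In this normalization we write
$$q=Q_I+Q,\qquad\gamma=Q\Gamma,\qquad\bar\gamma=\bar Q\bar\Gamma,\qquad M=1+F,\qquad\pi(p)=q+2Ap-p^2,$$
so that $P'=\pi(P)$. When $Fq\ne0$, we also put $\beta=-M\gamma/(Fq)$.

## 5. Error identification in the deterministic case

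When $r=n$, Lemma 3.4 shows that $\mathcal R$ is injective on $\ell^\infty$. We now ask whether a single agent can recover the average hierarchy.

Let $D=0$, let $z^\star$ be known, and let the actual mean field at $t_0$ be $z^\star+\theta$. The unknown is $(\theta,\bar e)\in\mathbb R^n\times\ell^\infty$. An agent knows its own state and control, so its trajectory reveals exactly
$$O=(C-FK_BP)z+F\bar a,$$
where $\bar a=\mathcal R\bar e$ and $z$ solves (1) with $z(h)=\theta$. Call $(\theta,\bar e)$ *hidden* if $O\equiv0$.

By Lemma 3.1, $O$ is analytic on $[0,h]$. If only the zero pair is hidden, then the trajectory on any interval of positive length determines $(\theta,\bar e)$. The Gramian condition of [1] says that no nonzero pair with constant $\bar e$ is hidden.

**Proposition 5.1.** *Let Assumptions 2.1 and 3.2 hold with $r=n$. If $F=0$ and $C$ is invertible, only the zero pair is hidden.*

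**Proof.** If $O\equiv0$, then $z\equiv0$, so $\theta=0$ and $B\bar a=0$. Assumption 3.2 makes $B$ injective. Hence $\mathcal R\bar e=0$, and so $\bar e=0$. $\square$

When $F\ne0$, the mean control may cancel the contribution of the mean state. For nonresonant scalar games, this can happen in only one way.

**Theorem 5.2.** *Consider a normalized scalar game that satisfies Assumption 2.1. Suppose that $F\bar\gamma\ne0$, $q>0$, $P$ is not constant, and $\beta\notin\{1,2,\dots\}$. Put*
$$p_0=C/F,\qquad\lambda=(P(0)-p_0)/\bar\gamma .$$
*If $\gamma\lambda=\pi(p_0)$ and $|\lambda|\le1$, the hidden pairs are exactly those with $\bar e_k=\lambda^{k+1}\theta$ for all $k$. Otherwise only the zero pair is hidden.*

The proof, in Section S3, continues the hierarchy to a complex zero of $P$.

## 6. Examples

### 6.1 The numerical parameters of [1]

The experiments in [1] use $h\le2$ and two decoupled copies of a scalar game. After normalization, its coefficients are
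$$A=-1,\qquad C=F=1,\qquad q=P(0)=\tfrac12,\qquad\gamma=\bar\gamma=\tfrac14 .$$
Then $P\in[\frac15,\frac12]$, $L=-2P$, $H\le-1$, and $|N|=(P-\frac12)^2\le0.09$.

Suppose that $|\bar a|\le1$ and $z(h)=0$. Equation (1) gives $|z|\le5(1-\exp(-4/5))<2.76$. Hence $|g(0)|\le\frac34$ and $|Nz+P\bar a|\le\frac34$, so $|g|\le\frac34$ throughout. Eigenfunctions of $\mathcal T$ with nonzero eigenvalue are continuous, and therefore $\rho\le\frac34$.

Assumption 3.2 holds with $\kappa=1$ and $r=n=2$. For both the feedback and the actual mean field, Theorem 3.3 gives
$$m(\varepsilon)\sim\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$
Also $\beta=-1$ and $\lambda=-2$. By Theorem 5.2, when $D=0$, any piece of one private trajectory determines the mean field and every order of the average hierarchy.

### 6.2 Closure at odd integers

Take the drift $u+F\bar u$ with $F\ne0$, the running cost $u^2+(x+Fz)^2$, and no terminal cost. Here $P=\tanh\tau$ and $P^0=\tanh((1+F)\tau)$, so the equilibrium depends analytically on $F$. Theorem 4.2 nevertheless gives $m_*=k$ at $F=2k-1$, $k\ge1$, and $m_*=\infty$ at all other nonzero $F$.

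The case $F=1$ can be checked directly. There $G=-\tanh\tau$. With $\bar a=G$ and $z(0)=0$, equation (1) gives $z=\sinh^2\tau$ and $Nz+P\bar a=0$. Thus $\mathcal VG=0$.

### 6.3 Failure of recovery at infinite depth only

Take $A=C=D=0$, $B=F=R=Q=1$, $Q_I=\bar Q_I=0$, and $\bar Q=\Gamma=\bar\Gamma=2$, on a sufficiently short horizon. Then $\beta=-4$, $\lambda=\frac12$, and $\gamma\lambda=\pi(0)=1$.

By Theorem 5.2, the hidden pairs are those with $\bar e_k=2^{-k-1}\theta$. No nonzero one is eventually constant. So the Gramian of [1] is nonsingular, and recovery remains possible with any finite number of layers. It fails for the Bayesian population of Remark 2.2 with a single observation of weight $\frac12$.

## 7. Conclusion

The finite closures of [1] do not extend to general hierarchies in nondegenerate games. Under contraction they extend approximately, with a number of components of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and terminal forecasts attain this order. Among scalar games in which errors matter, exact closure survives only in the two families of Theorem 4.2. The leading constant for $r<n$ and an explicit classification for $n>1$ remain open.

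## Supplementary Material

### S1. Proof of Lemma 3.4

Write $\|f\|_\delta=\max_{|\tau|\le\delta}|f(\tau)|$ for complex $\tau$.

*Step 1: inverting $\mathcal V$.* Differentiating (1) gives
$$(\mathcal Va)^{(\kappa)}(\tau)=V_0(\tau)a(\tau)+\int_0^\tau V_1(\tau,\sigma)a(\sigma)\,d\sigma,$$
with $V_1$ holomorphic near the origin. Here $V_0=-K_BPF$ if $\kappa=1$, and $V_0=K_BNB$ if $\kappa=2$.

By Assumption 3.2, there is a positive $\delta_0\le\min(h,1)$ such that $P$ is holomorphic and $V_0$ is invertible near the disc $|\tau|\le\delta_0$. Gronwall's inequality along rays then gives, for holomorphic $a$,
$$\|a\|_\delta\le c\,\|(\mathcal Va)^{(\kappa)}\|_\delta,\qquad 0<\delta\le\delta_0.\tag{S1}$$

*Step 2: extracting the layers.* Fix $\delta\le\delta_0$, and allow constants to depend on it. By (6), each $a_k$ vanishes at $0$ to order at least $\ell$, and $\mathcal Va_{k+1}$ vanishes to order at least $\ell+1$. The coefficient of $\tau^\ell$ in $a_k$ is therefore $G_\ell v_k$. Since $G_\ell$ is injective on $U$, Cauchy's estimate gives
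$$|v_k|\le c\|a_k\|_{\delta/2}.\tag{S2}$$
Now use $\mathcal Va_{k+1}=a_k-Gv_k$ together with (S1), (S2) and Cauchy's estimate. For $\delta/2\le\delta_1<\delta_2\le\delta$,
$$\|a_{k+1}\|_{\delta_1}\le c\,(\delta_2-\delta_1)^{-\kappa}\|a_k\|_{\delta_2}.$$
Pass from radius $\delta$ to radius $\delta/2$ in $k$ equal steps, and apply (S2) once more. Since $k^k\le3^kk!$, this yields
$$|v_k|\le c^{k+1}(k!)^\kappa\|a_0\|_\delta.\tag{S3}$$

*Step 3: from the interval to the disc.* Let $f=\mathcal Ye$. By Lemma 3.1 and (1), $f$ is holomorphic on the disc of radius $\delta_0$ and bounded there by $M_0=c\|v\|_\infty$. Its primitive $f_1(\tau)=\int_0^\tau f$ is bounded by $M_0$ on the disc and by $M_1=\min(\|f\|,M_0)$ on $[0,\delta_0]$.

Let $\omega(\tau)$ be the harmonic measure of this segment in the disc slit along it. The two-constants theorem [15] gives
$$|f_1(\tau)|\le M_1^{\omega(\tau)}M_0^{1-\omega(\tau)} .$$
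The tip of the slit is a regular boundary point, so $\omega(\tau)\to1$ as $\tau\to0$. Choose $\delta<\delta_0/2$ such that $\omega\ge\vartheta$ for $|\tau|\le2\delta$. Cauchy's estimate then gives
$$\|f\|_\delta+\|f'\|_\delta\le c\|f\|^\vartheta\|v\|_\infty^{1-\vartheta}.$$
If $\mathcal Y=\mathcal R$, then $a_0=f$. If $\mathcal Y=\mathcal Z$, then $(B+F)a_0=-f'-Lf$, and $B+F$ is injective. In either case $\|a_0\|_\delta$ satisfies the same bound, and (S3) completes the proof. $\square$

### S2. Proof of Theorem 4.2

Since $G\not\equiv0$, we have $B\ne0$ and may normalize. Then $L=A+C-MP$, $H=A-P$, and $N=N(P)$, where $N(p)=Cp-\gamma-Fp^2$. By Proposition 4.1, $m_*=\infty$ whenever $\mathcal V$ is injective.

*Step 1: elementary cases.* The equation $\mathcal Va=0$ means that
$$z'=-Lz-Ma,\qquad z(0)=0,\qquad N(P)z+FPa=0 .$$

- Let $F=0$. If $N(P)\equiv0$, then $\mathcal V=0$, which is case 1. Otherwise $N(P)$ has isolated zeros, so $z=0$ and $a=0$.
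- Let $F\ne0$ and $P(0)>0$. Then $P>0$ throughout. Eliminating $a$ leaves a homogeneous linear equation for $z$, so $z=0$ and $a=0$.
- Let $F\neq0$ and $P(0)=0$. Then $\bar Q_I=\bar Q=0$. Also $q>0$, because $q=0$ would give $P\equiv0$, $\gamma=0$ and $G\equiv0$. If $M=0$, then $z=0$ and again $a=0$.

It remains to treat $P(0)=0$, $q>0$ and $FM\ne0$.

*Step 2: a generating function.* For $\mu\in\mathbb C$, solve (1) with $z(0)=1$ and $\bar a=-\mu g$. Then $-g=\sum_j\mu^j\mathcal V^jG$. The function $y=z/\Psi$ satisfies $y'=\mu Mg/\Psi$. Hence $m_*=k$ if and only if $y$ is a polynomial in $\mu$ of degree $k$. Moreover,
$$y''=(H+L-\mu FP)y'+\mu MNy,\qquad y(0)=1,\quad y'(0)=0 .$$
Since $P'(0)=q>0$, we can use $p=P(\tau)$ as the variable. The equation becomes
$$\pi y_{pp}-(C-Fp)y_p=\mu\Big(\frac{MN}{\pi}\,y-Fp\,y_p\Big).\tag{S4}$$
It is Fuchsian. Its singular points lie among $\infty$ and the two real roots of $\pi$, whose product is $-q<0$.

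In Steps 3–5, assume that $y=\sum_{j=0}^k\mu^jy_j(p)$ with $k\ge1$ and $y_k\not\equiv0$. Note that $y_0=1$, and that $y_j$ and its derivative vanish at $0$ for $j\ge1$.

*Step 3: $\beta=2k$.* Equation (S4) determines $y_{j+1}$ linearly from $y_j$, so none of $y_0,\dots,y_k$ is zero. Let $o_j$ be the order of $y_j$ at $p=0$. The bracket in (S4) sends $p^o$ to $F(\beta-o)p^o$ plus higher terms.

For $j<k$ it follows that $o_{j+1}\ge o_j+2$, with equality unless $o_j=\beta$. Since $y_{k+1}=0$, we have $o_k=\beta$. All earlier orders are smaller than $\beta$, so $o_j=2j$. Thus $\beta=2k$, that is,
$$M\gamma=-2kFq.\tag{S5}$$

*Step 4: each $y_j$ is rational.* Continue $y$ along a loop based at $0$ that avoids the roots of $\pi$. The result $\tilde y$ solves (S4), has degree $k$ in $\mu$, and equals $1$ at $\mu=0$. The Wronskian $W$ of $y$ and $\tilde y$ is polynomial in $\mu$ and satisfies
$$\pi W_p=(C-(1+\mu)Fp)W .$$
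Comparing the highest powers of $\mu$ gives $W=0$. Hence $\tilde y=\tilde y(0,\mu)\,y$. Comparing degrees shows that the factor is constant, and setting $\mu=0$ shows that it is $1$.

So $y$ is single-valued. Solutions of a Fuchsian equation have at most power growth at its singular points [16]. Therefore $y$ is rational in $p$ for every $\mu$, with finite poles only at roots of $\pi$. Interpolation in $\mu$ gives the same conclusion for each $y_j$.

*Step 5: local exponents.* Let $\Delta$ be the largest order of growth of the $y_j$ at infinity. Then $\Delta\ge0$, because $y_0=1$. For all but finitely many $\mu$, the function $y$ grows exactly like $p^\Delta$, and (S4) gives
$$(M-\Delta)(\Delta-\mu F)=0 .$$
Hence $M=\Delta\ge0$.

Let $p_1$ be either root of $\pi$ and $p_2$ the other. Put $\sigma=\pi_p(p_1)=p_2-p_1$. Let $\alpha$ be the least order of the $y_j$ at $p_1$, so that $\alpha\le0$. For all but finitely many $\mu$, the leading terms of (S4) at $p_1$ give
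$$\alpha\big(\sigma(\alpha-1)-C+Fp_1\big)=\mu\big(MN(p_1)/\sigma-Fp_1\alpha\big).$$
Both sides must therefore vanish. If $\alpha=0$, then $N(p_1)=0$. If $\alpha<0$, then
$$Fp_1(\sigma+C-Fp_1)=MN(p_1).$$
Using $p_1p_2=-q$ and (S5), this simplifies to
$$Cp_1=M\gamma-Fq=-(2k+1)Fq\ne0 .$$

The last relation can hold for at most one root. Suppose that it holds for $p_1$. Then $C=(2k+1)Fp_2$ and $N(p_2)=0$, so $\gamma=2kFp_2^2$. Equation (S5) now gives $M=-q/p_2^2<0$, a contradiction.

Thus $\alpha=0$ at both roots, and $N=F\pi$. Together with (S5), this means
$$C=2AF,\qquad\gamma=-Fq,\qquad F=2k-1.\tag{S6}$$
Furthermore, $y$ is a polynomial in $p$ of degree at most $2k$.

*Step 6: the last condition, and sufficiency.* Assume only (S6), and write $y=\sum_jb_jp^j$ with $b_0=1$ and $b_1=0$. Equation (S4) reads
$$q(j+2)(j+1)b_{j+2}=2A(j+1)(F-j)b_{j+1}+(2k-j)(\mu F-j)b_j .$$

- If $k=1$, then $y=1+\mu p^2/q$, so $m_*=1$.
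- If $A=0$, the odd coefficients vanish and the series ends at $b_{2k}$. For $j\le k$, the coefficient $b_{2j}$ has degree $j$ in $\mu$. So $m_*=k$.
- If $k\ge2$ and $A\ne0$, take a real $\mu>2$, so that $\mu F>2k$. Induction gives $(\operatorname{sgn}A)^jb_j>0$ for $2\le j\le2k+1$. In particular $b_{2k+1}\ne0$, which by Step 5 rules out finite closure.

This proves the classification. $\square$

### S3. Proof of Theorem 5.2

Since $\bar\gamma\ne0$, we have $P(0)>0$ and $G(0)\ne0$. So Assumption 3.2 holds with $r=n=1$, and $\mathcal R$ is injective by Lemma 3.4.

A pair is hidden exactly when $\bar a=(P-p_0)z$. In that case (1) gives $z=z(0)E$, where $E(\tau)=\exp((p_0-A)\tau)$. If $z(0)=0$, the pair is zero by injectivity. Otherwise, scale it so that $z=E$.

Let $a_k$ solve (3) for $\bar e$, so that $a_0=(P-p_0)E$. The equation for layer $0$ is (1) with input $a_1$ and adjoint $g=-a_0$. Write its state as $E\chi$. The boundary condition in (1) gives $\chi(0)=\lambda$.

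A direct calculation gives $g'-Hg=-\pi(p_0)E$, and we have $N=FP(p_0-P)-\gamma$. With $w=\pi(p_0)-\gamma\chi$, the two equations in (1) therefore become
$$FPa_1=E\big(FP(P-p_0)\chi-w\big),\qquad FP\chi'=Mw.\tag{S7}$$
In particular,
$$Pw'=q\beta w.\tag{S8}$$

Let $p_-<0<p_+$ be the roots of $\pi$. As $P$ is not constant, $(P-p_+)/(P-p_-)$ is a nonzero multiple of $\exp(-(p_+-p_-)\tau)$. It takes the value $p_+/p_-$ at some $\tau_*\in\mathbb C$. There $P(\tau_*)=0$ and $P'(\tau_*)=q$.

Choose a simply connected domain that contains $0$ and $\tau_*$ and no pole of $P$. By Lemma 3.1, $a_1$ extends holomorphically to it. By the linear state equation, so do $\chi$ and $w$. The first equation of (S7) forces $w(\tau_*)=0$.

If $w\not\equiv0$, then (S8) shows that the order of this zero equals $\beta$, which is excluded. Hence $w\equiv0$. It follows that $\gamma\lambda=\pi(p_0)$, $\chi\equiv\lambda$ and $a_1=\lambda a_0$.

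Injectivity of $\mathcal R$ now gives $\bar e_{k+1}=\lambda\bar e_k$ for all $k$. Also $\bar e_0=\chi(h)E(h)=\lambda\theta$. Since $\theta\ne0$ and $\bar e$ is bounded, $|\lambda|\le1$.

Conversely, suppose that $\gamma\lambda=\pi(p_0)$ and $|\lambda|\le1$. By the calculation leading to (S7), the offsets $a_k=\lambda^k(P-p_0)E$, with layer states $\lambda^{k+1}E$, form a bounded solution of (3) for $\bar e_k=\lambda^{k+1}E(h)$. With $\theta=E(h)$, the actual deviation is $z=E$, and $O\equiv0$. $\square$
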